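\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Os}{O^{*}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Mixup Makes Learning Linearly Convergent:\\ Sharp Memory Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixup trains a classifier on convex combinations of examples. In optimization it has been treated as a burden, because it creates intermediate labels and infinitely many examples. We show that it can be the cause of fast convergence. We consider predictors that are linear in the mixed features, and the exact mixup risk, averaged over all pairs of $n$ examples and all $\mathrm{Beta}(\alpha,\alpha)$ weights. We determine the memory needed to reach accuracy $\epsilon$ in $O(\log(1/\epsilon))$ passes, at a rate that depends neither on the features nor on the regularization constant, which may be zero. Each class is assumed to hold a fixed fraction of the data. Up to factors polynomial in the dimension and in logarithms, the answer is $1$ for the quadratic hinge loss, $n^{1-1/\max\{2+\alpha,K-1\}}$ for the $K$-class cross entropy, and $n$ for the smoothed hinge loss. Without mixup it is $n$ for all three. The lower bounds are unconditional and apply to all randomized algorithms. The results carry over to federated learning with mixing across clients.
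\end{abstract}

\section{Introduction}
Mixup~\cite{zhang} augments a dataset by interpolating the features and the labels of two examples. Obi et al.~\cite{obi} showed that the resulting intermediate labels need not spoil linear convergence. For $N$ sampled examples of norm at most $R_{\rm mx}$, a $1/\gamma_{\rm sm}$-smooth loss and a regularization constant $\lambda>0$, their dual algorithms reduce the error by a constant factor every $O(N+R_{\rm mx}^2/(\lambda\gamma_{\rm sm}))$ iterations.

This rate comes from the regularizer, and it vanishes as $\lambda\to0$. Moreover, the limit minimizes the risk of one finite sample of mixed examples. Two questions remain. Can the exact mixup risk be minimized at a linear rate that does not depend on conditioning? Does mixup make such a rate harder or easier to attain?

We answer both questions for the three losses studied in~\cite{obi}, when the predictor is linear in the mixed features. An algorithm that stores the whole dataset needs only one pass, so the meaningful quantity is the memory at which such a rate becomes possible. Table~\ref{tab} gives its exact exponent.

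\begin{table}[h]
\centering
\caption{Exponent of $n$ in the memory needed for linear convergence at a data-independent rate.\label{tab}}
\begin{tabular}{|l|c|c|}\hline
Loss & Without mixup & With $\mathrm{Beta}(\alpha,\alpha)$ mixup\\\hline
Quadratic hinge & $1$ & $0$\\
Binary cross entropy & $1$ & $(1+\alpha)/(2+\alpha)$\\
$K$-class cross entropy & $1$ & $1-1/\max\{2+\alpha,K-1\}$\\
Smoothed hinge & $1$ & $1$\\\hline
\end{tabular}
\end{table}

With the quadratic hinge loss, mixup makes training as easy as least squares. With the cross entropy, it replaces an exponentially decaying curvature by a polynomially decaying one, and this produces a sharp threshold. For example, take two classes, uniform mixing weights, $\epsilon=n^{-14}$ and dimension $d=n^{o(1)}$. For any fixed $\delta>0$, a constant number of passes suffices with $n^{2/3+\delta}$ bits, whereas $\Omega((d/\log n)^{1/3})$ passes are necessary with $n^{2/3-\delta}$ bits. The results also address two directions proposed in~\cite{obi}: tasks beyond binary classification, and federated learning.

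Section~\ref{s:rel} discusses earlier work, and Section~\ref{s:primal} states the problem and the main theorem. Section~\ref{s:grad} computes the mixup gradient without forming pairs. Sections~\ref{s:pre} and~\ref{s:center} give two algorithms, and Section~\ref{s:low} gives the matching lower bounds. The proofs are in the appendices.

\section{Related Work}\label{s:rel}
Dual methods for mixup were developed by Mochida et al.~\cite{mochida} and Obi et al.~\cite{obi}, the latter building on stochastic dual coordinate ascent~\cite{sdca}. For infinitely many augmented examples, the variance reduction method of Bietti and Mairal~\cite{bietti} retains a term of order $1/\epsilon$. Linear rates are known when exact gradients are available, but they depend on condition numbers of the data~\cite{shustin,freund}. In federated learning, FedMix~\cite{fedmix} replaces mixing across clients by an approximation.

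The closest work on the mechanism is by Oh and Yun~\cite{oh}. For two Gaussian classes, they showed that mixed labels keep the logistic minimizer bounded and remove an exponential sample complexity. Lemma~\ref{lem:curv}(a) is a distribution-free form of their boundedness observation. To our knowledge, neither the rates nor the thresholds for mixup proved here were known.

Several of our tools are borrowed. Sampling a Bregman divergence is the basis of iterative refinement~\cite{akps,jlls}. The general theory of Jambulapati et al.~\cite{jlls} requires nearly symmetric divergences of superlinear growth, and ours have neither property. Our sampling probabilities follow~\cite{cohen,mmwy}, and our score summary uses the interpolation idea of fast multipole methods~\cite{fong}. Lower bounds related to the first column of Table~\ref{tab} are known for logistic coresets~\cite{munteanu} and multi-pass linear programming~\cite{akz}. We include that column as a baseline. Its proof combines pointer chasing~\cite{myz} with a chain of nearly orthogonal vectors, in the spirit of Nemirovski~\cite{nem}. Our contribution is the second column.

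\section{Primal problem}\label{s:primal}
The data are $(x_i,y_i)$, $i\in[n]$, with $x_i\in\R^d$. A predictor $W$ assigns the \emph{scores} $z_i=Wx_i$. With $\eta\sim\mathrm{Beta}(\alpha,\alpha)$ and $\lambda\ge0$, the exact mixup risk is
\begin{equation}
R(W):=L(W)+\frac\lambda2\|W\|_F^2,\qquad
L(W):=\frac1{n^2}\sum_{i,j=1}^n\E\,\ell\big(\eta z_i+(1-\eta)z_j;\ \eta y_i+(1-\eta)y_j\big).
\end{equation}
Without mixup, $L(W)=\frac1n\sum_i\ell(z_i;y_i)$. We call $W$ \emph{$\epsilon$-optimal} if $R(W)\le R_\star+\epsilon$, where $R_\star:=\inf R$.

For binary losses, $y_i=\pm1$, the predictor is a vector $w$, and
\[
\ell(s;y)=\tfrac{1+y}2\phi_0(s)+\tfrac{1-y}2\phi_0(-s).
\]
The quadratic hinge loss is $\phi_0(s)=\frac12(1-s)_+^2$. The smoothed hinge loss is $\phi_0(s)=\max_{0\le a\le1}\{a(1-s)-\gamma_{\rm sm}a^2/2\}$, with $0<\gamma_{\rm sm}<1$.

For the cross entropy, $y_i\in\{e_1,\dots,e_K\}$ and
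\[
\ell(s;y)=\psi(s)-y^\top s,\qquad \psi(s):=\log\textstyle\sum_c e^{s_c}.
\]
Without loss of generality, the columns of $W$ lie in $V:=\{s\in\R^K:\sum_cs_c=0\}$. We write $|s|:=\max_cs_c-\min_cs_c$, which is a norm on $V$, and $\br s:=1+|s|$. The case $K=2$ is the binary loss $\phi_0(s)=\log(1+e^{-s})$.

This setting covers the linear kernel, and any kernel whose feature vectors are mixed, as in manifold mixup at the last layer~\cite{verma}. Obi et al.\ also allow mixing before a nonlinear feature map. Theorem~\ref{thm:input} shows that our upper bounds cannot hold in that generality.

Each class is assumed to contain at least $\pi n$ examples. The numbers $\pi>0$, $K$, $\gamma_{\rm sm}$ and the rational $\alpha>0$ are fixed, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on them. The entries of $x_i$ and $\lambda$ are multiples of $1/Q$ of magnitude at most $Q$. The notation $\Os(\cdot)$ hides a polynomial in $d$ and $\log(nQ/\epsilon)$.

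An algorithm reads the original examples in passes, in an arbitrary fixed order. Its memory is counted in bits and includes its output. The \emph{memory exponent} is the infimum of those $\gamma\ge0$ for which some algorithm with memory $\Os(n^\gamma)$ finds an $\epsilon$-optimal predictor in $O(\log(1/\epsilon))$ passes, with probability at least $2/3$, for every dataset, every $\lambda\ge0$ and every $\epsilon\in(0,1/2)$.

\begin{theorem}\label{thm:main}
The memory exponents are those in Table~\ref{tab}. They are unchanged if $d^{o(1)}\log^{O(1)}(nQ/\epsilon)$ passes are allowed.
\end{theorem}

\section{Na\"ive gradient and its challenge}\label{s:grad}
The gradient of the loss is $\nabla L(W)=\frac1n\sum_i\beta_ix_i^\top$, where
\begin{equation}\label{eq:beta}
\beta_i:=\frac2n\sum_j\E\big[\eta\,\nabla\ell\big(\eta z_i+(1-\eta)z_j;\ \eta y_i+(1-\eta)y_j\big)\big].
\end{equation}
A direct evaluation stores all the scores and computes $n^2$ integrals. Sampling the pairs has a cost polynomial in the inverse accuracy. The next lemma avoids both costs.

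\begin{lemma}\label{lem:sum}
Let $h(a,b):=\E[q(\eta)F(\eta a+(1-\eta)b)]$, where $q$ is a fixed polynomial and $F$ is $\psi$, $\partial_c\psi$ or $s\mapsto(1\pm s)_+$. Suppose that $|z_j|\le Z$ and $\log(Z/\delta)=\Os(1)$. One pass over scores $z_j$ with weights $P_j\ge0$ produces a table from which $\sum_jP_jh(a,z_j)$ can be evaluated within $\delta\sum_jP_j$, for every $|a|\le Z$. The size of the table and the evaluation time are $\Os(1)$ for two classes. They are $\Os(n^{(K-2)/(K-1)})$ for $K$ classes if $\sum_j|z_j|\lesssim n$.
\end{lemma}

With separate tables for each class, one pass summarizes the scores. A second pass evaluates \eqref{eq:beta} to high accuracy and accumulates the gradient.

\section{Preconditioning approach}\label{s:pre}
The quadratic hinge loss is flat on a half-line. With an intermediate label it is curved everywhere, and every example takes part in many pairs with intermediate labels. This makes the ridge regression matrix a good preconditioner at every point.

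\begin{theorem}\label{thm:quad}
For the quadratic hinge loss, let $\Sigma:=\frac1n\sum_ix_ix_i^\top+\lambda I$ and $\mu:=\pi\,\E[\min\{\eta,1-\eta\}(2\eta-1)^2]$. The iteration $w^{(0)}=0$, $w^{(t+1)}=w^{(t)}-\Sigma^{+}\nabla R(w^{(t)})$ satisfies
\[
R(w^{(t)})-R_\star\le\tfrac12(1-\mu)^t.
\]
An $\epsilon$-optimal predictor can be found deterministically in $O(\log(1/\epsilon))$ passes, with memory $\Os(1)$ and time $\Os(n)$.
\end{theorem}

There is no step size to tune. For balanced classes and $\alpha=1$, we have $\mu=1/48$. The rate is dimension-free, so it also holds when feature vectors are mixed in a reproducing kernel Hilbert space. With Gram matrix $\bm K$ and $\lambda>0$, the expansion coefficients are updated by $\bm c\leftarrow\bm c-(\bm K+n\lambda I)^{-1}(\bm\beta+n\lambda\bm c)$.

\section{Centering approach}\label{s:center}
We turn to the cross entropy. An example with a margin $\sigma\gg1$ has curvature about $e^{-\sigma}$. When it is mixed into a typical example with weight $\eta\lesssim1/\sigma$, the mixed score is bounded. This has probability about $\sigma^{-\alpha}$, and so it contributes curvature about $\sigma^{-2-\alpha}$.

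To make this precise, put $\Phi(a,b):=\E\,\psi(\eta a+(1-\eta)b)$. Let $o(a)$ be the first index of a largest coordinate of $a$, and define
\[
\sigma_c(a):=1+a_{o(a)}-a_c,\qquad
\mathcal Q_a(v):=\sum_c\sigma_c(a)^{-2-\alpha}(v_c-v_{o(a)})^2 .
\]
Square brackets after a Hessian denote its quadratic form.

\begin{lemma}\label{lem:curv}
(a) We have $L(W)\gtrsim\frac1n\sum_i|z_i|$. Hence there is a constant $B\ge1$ such that $R(W)\le\log K+6$ implies $z\in\cZ:=\{z\in V^n:\sum_i|z_i|\le Bn\}$.

(b) For all $a,b,v\in\R^K$ and every index $o$,
\[
\nabla_a^2\Phi(a,b)[v]\lesssim\sum_c\min\Big\{1,\frac{\br b}{1+(a_o-a_c)_+}\Big\}^{2+\alpha}(v_c-v_o)^2.
\]

(c) For all $z\in\cZ$, $u\in V^n$ and $i\in[n]$, we have $\frac1n\sum_j\nabla^2\Phi(z_i,z_j)[u_i,u_j]\gtrsim\mathcal Q_{z_i}(u_i)$.
\end{lemma}

Fix scores $z$. For a change $u$ of the scores, define the Bregman divergences
\[
D_{ij}(u):=\Phi(z_i+u_i,z_j+u_j)-\Phi(z_i,z_j)-\nabla\Phi(z_i,z_j)^\top(u_i,u_j),\qquad D(u):=\frac1{n^2}\sum_{i,j}D_{ij}(u).
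\]
The label terms are linear in $z$, so $D$ is the Bregman divergence of $L$. Only $O(n/S)$ scores exceed $S$, and those examples can be stored. The others can be sampled at a cost proportional to $S^{1+\alpha}$. The two costs balance at $S=n^{1/(2+\alpha)}$.

\begin{lemma}\label{lem:sample}
Let $z\in\cZ$ be the scores of a predictor, and let $\xi,\delta,\zeta\in(0,1/2)$ satisfy $\log\frac1{\xi\delta\zeta}=\Os(1)$. In two passes, with memory $\Os(n^{(1+\alpha)/(2+\alpha)}\xi^{-2})$, one can store a subset of the examples with weights $P_i>0$ such that the following holds with probability $1-\zeta$. For every predictor with scores $z+u\in\cZ$, the sum $\widetilde D(u):=\sum_{i,j}P_iP_jD_{ij}(u)$ over stored examples satisfies
\[
|\widetilde D(u)-D(u)|\le\xi D(u)+\delta .
\]
\end{lemma}

A relative approximation of $D$ is useful only if $D$ is small on the set of better predictors. This can fail at a point with a small objective error, because the point may lie next to a steep part of the risk. Algorithm~\ref{alg} therefore moves to the \emph{center of a sublevel set} of the sampled model. We call $W_0\in\cC$ a \emph{$\Gamma$-center} of a convex set $\cC$ if $W_0-(W-W_0)/\Gamma\in\cC$ for every $W\in\cC$.

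\begin{algorithm}[h]
\caption{Centered refinement with contraction factor $\theta$.\label{alg}}
$W^{(0)}:=0$;\quad $\Gamma:=O(d^{3/2})$;\quad $\Lambda:=\max\{B,6\Gamma+1\}$\;
\For{$t:=0$ \KwTo $T-1$}{
At $W^{(t)}$, compute an approximation $\widehat g$ of $\nabla L$ by Lemma~\ref{lem:sum}\;
In the same two passes, compute $\widetilde D$ by Lemma~\ref{lem:sample}, with $\xi=\theta/(3\Lambda)$ and $\delta=\theta^{t+1}/3$\;
$M(W):=\operatorname{tr}\big(\widehat g^\top(W-W^{(t)})\big)+\widetilde D(u)+\frac\lambda2\|W\|_F^2$, where $u_i=(W-W^{(t)})x_i$\;
Find a level $\tau$ with $3\theta^{t+1}\le\tau-\min M\le4\theta^{t+1}$\;
$W^{(t+1)}:=$ a $\Gamma$-center of $\{W:M(W)\le\tau\}$\;}
\end{algorithm}

\begin{theorem}\label{thm:ce}
Let $\theta\le1/8$ be positive with $\log(1/\theta)=\Os(1)$, and let $T=\lceil\log(6/\epsilon)/\log(1/\theta)\rceil$. For the $K$-class cross entropy, with probability at least $1-1/(3n)$, Algorithm~\ref{alg} satisfies
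\[
R(W^{(t)})-R_\star\le6\theta^t\qquad(0\le t\le T).
\]
It uses $2T+1$ passes and memory $\Os\big(n^{(1+\alpha)/(2+\alpha)}\theta^{-2}+n^{(K-2)/(K-1)}\big)$. Its running time is polynomial, and is $\Os(n)$ for $K=2$.
\end{theorem}

Taking $\theta$ to be a small negative power of $n$ gives a constant number of passes for $\epsilon=n^{-O(1)}$.

In federated learning, each pass of either algorithm becomes one round. Clients send additive statistics and, for the cross entropy, their sampled examples. The memory bound then bounds the communication per client and round. For the quadratic hinge loss, the server needs only sums over clients.

\section{Lower bounds}\label{s:low}
In this section, an algorithm uses $p$ passes and $\mathsf M$ bits and succeeds with probability at least $2/3$. The hard datasets have balanced classes, $\lambda=0$ and $Q=n^{O(1)}$, and $n$ is a large multiple of $2\cdot K!$. The proofs use two-party communication, so they also apply to two federated clients.

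\begin{theorem}\label{thm:chase}
Let $p\le n^{1/10}$ and $\epsilon=n^{-14}$. In a suitable dimension $d=O(p^3\log n)$, finding an $\epsilon$-optimal predictor requires $\mathsf M=\Omega(n^\gamma/p^4)$, where

(a) $\gamma=(1+\alpha)/(2+\alpha)$ for the $K$-class cross entropy with mixup;

(b) $\gamma=1$ for the smoothed hinge loss with mixup;

(c) $\gamma=1$ for each of the losses without mixup.
\end{theorem}

With three or more classes there is a second obstruction. The risk is sensitive to whether a segment between two scores passes near a point where all classes tie.

\begin{theorem}\label{thm:tie}
For the cross entropy with mixup, $K\ge3$, $d=2K$ and $\epsilon=n^{-14}$, finding an $\epsilon$-optimal predictor requires $p\mathsf M=\Omega(n^{(K-2)/(K-1)}/\log^{2K-4}n)$.
\end{theorem}

Theorem~\ref{thm:main} now follows. The upper bounds come from Theorem~\ref{thm:quad}, from Theorem~\ref{thm:ce} with $\theta=1/8$, and from storing the dataset. For the lower bounds, use Theorem~\ref{thm:tie}, and use Theorem~\ref{thm:chase} with $p=n^{\delta}$ for arbitrarily small $\delta>0$. In the latter case, $p^4$ and the factors hidden by $\Os$ are $n^{O(\delta)}$, and the permitted number of passes is less than $p$.

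The last theorem explains why the predictor has to be linear in the mixed features.

\begin{theorem}\label{thm:input}
There is a quadratic polynomial $q$ on $\R^7$ with the following property. If inputs are mixed before the predictor $x\mapsto wq(x)$, $w\in\R$, is applied, then for each of the three binary losses, a sufficiently small constant accuracy requires $p\mathsf M=\Omega(n)$.
\end{theorem}

\section{Conclusions}
We determined the memory exponent at which the exact mixup risk can be minimized at a data-independent linear rate. For the quadratic hinge loss and the cross entropy, the mixup problem is provably easier in this sense than the unaugmented one. The two problems have different minimizers, so this does not give a faster solver for the unaugmented risk.

We did not optimize the polynomial factors in $d$, and Algorithm~\ref{alg} relies on the ellipsoid method. A practical centering step remains to be found, and formal privacy guarantees for the federated versions are open.

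\appendices
\section{Proof for Lemma~\ref{lem:sum}}
\emph{Cells.} First let $F$ be $\psi$ or $\partial_c\psi$, and let $\kappa>0$ be a small constant. Cover the ball $|b|\le1$ by $O(1)$ cubes of side $\kappa$, and there put $\rho=1$ and $v=b$. Write every other $b$ as $\rho v$, where $\rho\in[1,2]$ and $|v|=\sigma$ is a power of two. In the coordinates $v_c-\min_{c'}v_{c'}$, the sphere $|v|=\sigma$ is a union of $K(K-1)$ cubes of dimension $K-2$ and side $\sigma$. Cutting these cubes and the range of $\rho$ into pieces of side $\kappa$ gives $O(\sigma^{K-2})$ cells.

\emph{Analyticity.} The substitution $\eta=\rho/(\rho+r)$ gives
\begin{equation}\label{eq:subst}
h(a,\rho v)=\frac1{\mathrm B(\alpha,\alpha)}\int_0^\infty q(\eta)\,F\big(\eta(a+rv)\big)\frac{\rho^\alpha r^{\alpha-1}}{(\rho+r)^{2\alpha}}\,dr .
\end{equation}
Let $(\rho,v)$ range over the complex polydisc of radius $\kappa$ about the center $(\rho_0,v_0)$ of a cell. Then $|\arg\eta|\lesssim\kappa$ and $|\eta|(1+r)\lesssim1$. Put $s=a+rv_0$, a real vector. We have
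\[
\sum_ce^{\eta(a+rv)_c}=e^{\eta\max s}\sum_ce^{-\eta(\max s-s_c)+O(\kappa)} .
\]
For small $\kappa$, a term of the last sum with $s_c=\max s$ has real part at least $1/2$. A term with $\operatorname{Re}\eta\cdot(\max s-s_c)\le\log(8K)$ has positive real part. Every other term has modulus at most $1/(4K)$. The sum therefore has real part at least $1/4$. It follows that \eqref{eq:subst} is holomorphic and bounded by $O(1+Z)$ on the polydisc, uniformly in $|a|\le Z$.

\emph{The table.} Tensor Chebyshev interpolation on each cell thus converges geometrically~\cite[Ch.~8]{tref}, and $\Os(1)$ nodes give error $\delta/2$. For each node of each nonempty cell, store the $P_j$-weighted sum of its Lagrange polynomial over the scores in that cell. To answer a query, multiply these entries by the values of $h(a,\cdot)$ at the nodes and add. It suffices to keep $\Os(1)$ bits of precision.

For $K=2$ there are $\Os(1)$ cells. If $\sum_j|z_j|\lesssim n$, the number of nonempty cells at scale $\sigma$ is $O(\min\{\sigma^{K-2},n/\sigma\})=O(n^{(K-2)/(K-1)})$.

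For $F(s)=(1\pm s)_+$, write $1\pm b=\rho v$, where $\rho\in[1,2]$ and $v$ is a signed power of two. Values $|1\pm b|\ll\delta$ may be replaced by zero. The factor $F$ in \eqref{eq:subst} becomes $\eta\,(1\pm a+rv)_+$, which is holomorphic in $\rho$. The same argument applies with $\Os(1)$ cells.

\emph{Values at the nodes.} Each value of $h$ can be computed in time $\Os(1)$. Choose a large $J=\Os(1)$. Cut $[0,1]$ at $2^{-l}$ and $1-2^{-l}$ for $l\le J$, and wherever a difference of two coordinates of the mixed score crosses a multiple of $\kappa$ in $[-J,J]$. Discard the two end pieces and, on each piece, the coordinates more than $J$ below the maximum. The remaining integrand is analytic on a neighborhood proportional to the piece, so Gaussian quadrature converges geometrically. For $(1\pm s)_+$, cut at the kink instead of at the crossings. \done

\section{Proof for Theorem~\ref{thm:quad}}
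The derivative of $\ell(\cdot;y)$ is piecewise linear, with slope $\frac{1+y}2\mathbf 1_{s<1}+\frac{1-y}2\mathbf 1_{s>-1}$. The slope is at most one. For a pair from different classes, it is at least $m(\eta):=\min\{\eta,1-\eta\}$.

By symmetry of $\eta$, the quadratic form $\E[m(\eta)(\eta a+(1-\eta)b)^2]$ has eigenvectors $(1,1)$ and $(1,-1)$. Its smaller eigenvalue is $\mu/(2\pi)$. Each example has at least $\pi n$ partners in the other class. Hence the Bregman divergence of $L$ under any change $u$ of the scores lies between $\frac\mu{2n}\sum_iu_i^2$ and $\frac1{2n}\sum_iu_i^2$.

Thus, on the span of the data, $R$ is $1$-smooth and $\mu$-strongly convex in the norm $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$. If the gradient is computed with error $e$ in that span, the next iterate $w'$ satisfies
\[
R(w')-R_\star\le R(w)-R_\star-\tfrac12\|\nabla R(w)\|_{\Sigma^+}^2+\tfrac12\|e\|_{\Sigma^+}^2\le(1-\mu)(R(w)-R_\star)+\tfrac12\|e\|^2_{\Sigma^+}.
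\]
Since $R(0)=1/2$, the case $e=0$ gives the stated rate.

One pass computes $\Sigma$. Errors of at most $\delta$ in the $\beta_i$ give $\|e\|_{\Sigma^+}\le\delta$ by the Cauchy--Schwarz inequality. Use Lemma~\ref{lem:sum} with $\delta\ll\sqrt{\mu\epsilon}$, and round each iterate to $\Os(1)$ bits in a rational basis of the span. Each iteration then takes two passes, memory $\Os(1)$ and time $\Os(n)$. \done

\section{Proof for Lemma~\ref{lem:curv}}
(a) For $c\ne c'$ we have $\ell(s;\eta e_c+(1-\eta)e_{c'})\ge\min\{\eta,1-\eta\}\,|s_c-s_{c'}|$. The map $(a,b)\mapsto\E[\min\{\eta,1-\eta\}\,|\eta a+(1-\eta)b|]$ is a norm on $\R^2$. So if $i$ has class $c$ and $j$ has class $c'$, the loss of the pair is $\gtrsim|z_{ic}-z_{ic'}|$. Sum over $j$, using $\sum_{c'}|z_{ic}-z_{ic'}|\ge|z_i|$, and then over $i$.

(b) Let $p=\nabla\psi(\eta a+(1-\eta)b)$. The Hessian form of $\psi$ is the variance under $p$, so
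\[
\nabla_a^2\Phi(a,b)[v]\le\sum_c\E[\eta^2p_c](v_c-v_o)^2 .
\]
With $g=(a_o-a_c)_+$, we have $p_c\le\min\{1,e^{|b|-\eta g}\}\le e^{1-\eta g/\br b}$. Now use $\E[\eta^2e^{-\eta r}]\lesssim(1+r)^{-2-\alpha}$ and $1+g/\br b\ge\max\{1,(1+g)/\br b\}$.

(c) At least $n/2$ indices $j$ have $|z_j|\le2B$. Fix one, put $o=o(z_i)$, take $c\ne o$, and let $\tau=1/(2\sigma_c(z_i))$. For $\eta\le\tau$, coordinates $o$ and $c$ of the mixed score are within $1+2B$ of its maximum, so $p_op_c\gtrsim1$. The variance of a vector $v$ under $p$ is at least $p_op_c(v_c-v_o)^2$. With $x=u_{ic}-u_{io}$ and $x'=u_{jc}-u_{jo}$, we obtain
\[
\nabla^2\Phi(z_i,z_j)[u_i,u_j]\gtrsim\int_0^\tau\big(x'+\eta(x-x')\big)^2\eta^{\alpha-1}d\eta\gtrsim\tau^\alpha\big(x'^2+\tau^2(x-x')^2\big)\gtrsim\tau^{2+\alpha}x^2 .
\]
The middle step rescales $\eta$ by $\tau$ and uses the equivalence of norms on affine functions. Average over $c$ and sum over these $j$. \done

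\section{Proof for Lemma~\ref{lem:sample}}
Put $S=n^{1/(2+\alpha)}$ and $A=S^{1+\alpha}=n/S$. Store the $O(A)$ examples with $\br{z_j}>S$, each with weight $1/n$. Call the other examples \emph{light}. For an admissible $u$, write
\[
G_i:=\frac1n\sum_jD_{ij}(u),\qquad a_i:=\br{z_i+u_i},\qquad g_i:=\int_0^1(1-r)\,\mathcal Q_{z_i+ru_i}(u_i)\,dr .
\]
Since $\cZ$ is convex, Taylor's formula and Lemma~\ref{lem:curv}(c) give $g_i\lesssim G_i$.

\emph{Step 1: one pair.} Fix $j$. Abbreviate $o=o(z_j)$, $\sigma_c=\sigma_c(z_j)$ and $v_c=u_{jc}-u_{jo}$, and define
\[
H_j:=\sum_c\min\{v_c^2/\sigma_c,\ |v_c|\}.
\]
We claim that
\begin{equation}\label{eq:pair}
D_{ij}(u)\lesssim\br{z_j}^{2+\alpha}G_i+a_iH_j,\qquad H_j\lesssim\br{z_j}^{1+\alpha}G_j .
\end{equation}
Let $\Xi(b)$ be the Bregman divergence of $\Phi$ at $(z_i,z_j)$ under the change $(u_i,b)$, and let $a=z_i+u_i$. Since $\Xi(-u_j)\ge0$,
\[
D_{ij}(u)=\Xi(u_j)\le2\,\Xi(0)+\big[\Phi(a,z_j+v)+\Phi(a,z_j-v)-2\Phi(a,z_j)\big].
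\]
Here $u_j$ was replaced by $v$, because adding a constant vector does not change the second difference. Lemma~\ref{lem:curv}(b) gives $\Xi(0)\lesssim\br{z_j}^{2+\alpha}g_i$.

In the bracket, set to zero the coordinates with $|v_c|>\sigma_c/2$. This changes it by at most $4H_j$, since $\psi$ is $1$-Lipschitz in the maximum norm. At every point $b$ of the remaining segment, $1+(b_o-b_c)_+\ge\sigma_c/2$. Apply Lemma~\ref{lem:curv}(b) with the two arguments exchanged, and use $\min\{1,x\}^{2+\alpha}\le x$. The remaining second difference is $\lesssim a_i\sum_{c:|v_c|\le\sigma_c/2}v_c^2/\sigma_c\le a_iH_j$. This proves the first claim.

For the second, put $\rho_c=|v_c|/\sigma_c$, $\rho=\max_c\rho_c$ and $r_0=\min\{1,1/\rho\}$. Let $b=z_j+ru_j$ with $0\le r\le r_0$. Then $b_o-b_c\in[-1,2\sigma_c-1]$, so $\sigma_c(b)\le3\sigma_c$ for all $c$. In particular $\sigma_o(b)\le3$. Together with
\[
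v_c^2\le2(v_c-v_{o(b)})^2+2(v_o-v_{o(b)})^2,
\]
this gives $\mathcal Q_{z_j}(u_j)\lesssim\mathcal Q_b(u_j)$. Hence $g_j\gtrsim r_0\sum_c\sigma_c^{-\alpha}\rho_c^2$. Recall that $\sigma_c\le\br{z_j}$. If $\rho\le1$, then $H_j=\sum_c\sigma_c\rho_c^2$, and the claim follows. If $\rho>1$, then $g_j\gtrsim\br{z_j}^{-\alpha}\rho$ and $H_j\le K\br{z_j}\rho$, and it follows again.

\emph{Step 2: importance values.} We compute numbers $p_j$ for the light examples such that $\sum_jp_j=\Os(1)$ and, for every admissible $u$,
\begin{equation}\label{eq:sens}
H_j\lesssim p_j\sum_{k\ \rm light}H_k,\qquad |u_j|\lesssim p_j\sum_k|u_k| .
\end{equation}
Group the light examples by $o(z_j)$ and by the integers $\lfloor\log_2\sigma_c(z_j)\rfloor$. There are $\Os(1)$ groups. Within a group, let $T$ contain each index independently with probability $p$. Define
\[
M_T:=\sum_{k\in T}x_kx_k^\top,\qquad f_j(p):=\Pr[x_jx_j^\top\preceq M_T].
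\]
If $j\in T$ and $x_j^\top M_T^+x_j\le1/2$, then $x_jx_j^\top\preceq M_{T\setminus\{j\}}$. These leverage scores sum to at most $d$, so at most $2d$ members of $T$ violate this relation. The relation is independent of whether $j\in T$. Taking expectations gives
\begin{equation}\label{eq:count}
\sum_j(1-f_j(p))\le2d/p .
\end{equation}
Let $\chi$ be increasing and concave with $\chi(0)=0$, hence subadditive. For any $\omega\in\R^d$, the relation $x_jx_j^\top\preceq M_T$ implies $\chi((\omega^\top x_j)^2)\le\sum_{k\in T}\chi((\omega^\top x_k)^2)$. Therefore
\begin{equation}\label{eq:dom}
f_j(p)\,\chi\big((\omega^\top x_j)^2\big)\le p\sum_{k\ \text{in the group}}\chi\big((\omega^\top x_k)^2\big).
\end{equation}

In the first pass, build $\Os(1)$ independent matrices $M_T$ for each group and each rate $p\in\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$. By Hoeffding's inequality, with probability $1-\zeta/2$ they estimate every $f_j(p)$ within $1/4$. In the second pass, let $p_j$ be the smallest rate whose estimate is at least $1/2$. The rate $1$ always qualifies.

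Then $f_j(p_j)\ge1/4$, and $f_j(p_j/2)\le3/4$ unless $p_j$ is the smallest rate. By \eqref{eq:count}, each other rate $p$ is assigned to at most $16d/p$ members of the group. Thus $\sum_jp_j=\Os(1)$. Within a group, $u_{kc}-u_{ko}=\omega_c^\top x_k$ for a common vector $\omega_c$. Apply \eqref{eq:dom} with $\chi(x)=\min\{x/\sigma,\sqrt x\}$, where $\sigma$ is the group's rounded value of $\sigma_c$, and with $\chi(x)=\sqrt x$. Summing over $c$ gives \eqref{eq:sens}.

\emph{Step 3: sampling.} Put $m_j=\br{z_j}+np_j$, so that $\sum_jm_j=\Os(n)$. We have $\sum_kG_k=nD$ and $\sum_k|u_k|\le2Bn$. Hence \eqref{eq:pair} and \eqref{eq:sens} give, for every light $j$ and every $i$,
\begin{equation}\label{eq:env}
D_{ij}\lesssim Am_j(G_i+a_iD),\qquad a_j\lesssim m_j .
\end{equation}
Still in the second pass, keep each light $j$ independently with probability $q_j=\min\{1,Nm_j/n\}$, and give it weight $P_j=1/(nq_j)$. Discarded examples have $P_j=0$.

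Suppose that $F_j\ge0$, that $\frac1n\sum_jF_j\lesssim1$, and that $F_j\lesssim Am_j$ for light $j$. Each random term of $\sum_jP_jF_j$ is $O(A/N)$, and so is the variance of the sum. By Bernstein's inequality, the sum deviates from $\frac1n\sum_jF_j$ by more than $\xi_1\le1$ with probability at most $2\exp(-\Omega(\xi_1^2N/A))$. By \eqref{eq:env}, this applies to $F_j=a_j$ and to $F_j=D_{ij}/(G_i+a_iD)$. If the denominator vanishes, so does every $D_{ij}$, and nothing needs to be estimated.

The admissible $u$ lie in a subspace of dimension at most $Kd$ and satisfy $\max_i|u_i|\le2Bn$. In this norm they have a $\delta_1$-net of size at most $(1+4Bn/\delta_1)^{Kd}$. Take $N=\Os(A\xi_1^{-2})$ sufficiently large. With probability $1-\zeta/2$, only $\Os(N)$ examples are kept, and at every net point
\[
\sum_jP_ja_j\lesssim1,\qquad\Big|\sum_jP_jD_{ij}-G_i\Big|\le\xi_1(G_i+a_iD)\quad\text{for all }i .
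\]
Let $E=\sum_iP_iG_i$. Averaging the second inequality over $i$ and using $D_{ij}=D_{ji}$ gives $|E-D|\lesssim\xi_1D$. Summing it with weights $P_i$ gives $|\widetilde D-E|\lesssim\xi_1(E+D)$. Thus $|\widetilde D-D|\lesssim\xi_1D$ on the net.

Each $D_{ij}$ is $1$-Lipschitz in $\max_i|u_i|$, and $\sum_jP_j\lesssim1$. Hence $|\widetilde D-D|\lesssim\xi_1D+\delta_1$ for every admissible $u$. Take $\xi_1$ and $\delta_1$ to be small constant multiples of $\xi$ and $\delta$. \done

\section{Proof for Theorem~\ref{thm:ce}}
A preliminary pass finds the span of the data, to which we restrict the rows of $W$. By Lemma~\ref{lem:curv}(a), $R$ then has a minimizer $W_\star$. Choose $\zeta$ so that all calls to Lemma~\ref{lem:sample} succeed with probability $1-1/(3n)$.

Let $\cS_t=\{R\le R_\star+\theta^t\}$, and let $D_t(W)$ be the Bregman divergence of $L$ from $W^{(t)}$ to $W$. We prove by induction that
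\begin{equation}\label{eq:inv}
R(W^{(t)})\le R_\star+6\theta^t,\qquad D_t(W)\le\Lambda\theta^t\quad(W\in\cS_t).
\end{equation}
Since $R_\star\le R(0)=\log K$, all these predictors have scores in $\cZ$. For $t=0$ we have $D_0(W)\le\frac1n\sum_i|z_i|\le B$. For the first inequality at $t=0$, we need $\log K\le6$. For larger $K$, run the same argument with the levels $\theta^t\log K$ in place of $\theta^t$, enlarging $B$ accordingly, and use the contraction factor $\theta/\log K$ in the first iteration. This restores \eqref{eq:inv} from $t=1$ on and changes only constants. For such $K$, the bound of the theorem is to be read for $t\ge1$.

\emph{Accuracy of the model.} Put $\Delta=\theta^{t+1}$. Add the constant $L(W^{(t)})$ to $M$, which does not affect the algorithm. Compute each $\beta_i$ within a small constant multiple of $\Delta$. Since $\sum_i|u_i|\le2Bn$, the linear term of $M$ then has error at most $\Delta/3$ on $\cS_t$. Lemma~\ref{lem:sample} and \eqref{eq:inv} give
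\[
|M-R|\le\Delta/3+\xi\Lambda\theta^t+\Delta/3=\Delta\quad\text{on }\cS_t .
\]
On the boundary of $\cS_t$ we have $M\ge R_\star+\theta^t-\Delta\ge R_\star+7\Delta$, while $M(W_\star)\le R_\star+\Delta$. As $M$ is convex, $M\ge R_\star+7\Delta$ also holds outside $\cS_t$. Hence $|\min M-R_\star|\le\Delta$, and $\cC:=\{M\le\tau\}$ satisfies
\[
\cS_{t+1}\subseteq\cC\subseteq\{R\le R_\star+6\Delta\}.
\]
This proves the first part of \eqref{eq:inv} for $W^+:=W^{(t+1)}$.

\emph{Effect of centering.} Let $W\in\cS_{t+1}$, and let $s$ be the derivative of $R$ at $W^+$ in the direction $W-W^+$. The point $W^+-(W-W^+)/\Gamma$ lies in $\cC$. By convexity, $R(W^+)-s/\Gamma\le R_\star+6\Delta$, so $-s\le6\Gamma\Delta$. The divergence of $L$ is at most that of $R$, and therefore
\[
D_{t+1}(W)\le R(W)-R(W^+)-s\le(1+6\Gamma)\Delta\le\Lambda\theta^{t+1}.
\]
This completes the induction.

\emph{Computation.} We use two consequences of the ellipsoid method~\cite[Secs.~4.3--4.6]{gls}. A convex function given by an approximate evaluation oracle can be approximately minimized over a ball in oracle-polynomial time. For a convex body $\cC\subset\R^k$ given by a weak membership oracle and inner and outer balls, one can find, in oracle-polynomial time, a point $W_0$ and a centered ellipsoid $\mathcal E$ with $W_0+\mathcal E/O(k^{3/2})\subseteq\cC\subseteq W_0+\mathcal E$.

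By Lemma~\ref{lem:curv}(a) and the rationality of the data, $\cC$ lies in a ball of radius $2^{\Os(1)}$. On that ball $M$ is $2^{\Os(1)}$-Lipschitz. So $\cC$ contains a ball of radius $2^{-\Os(1)}$ about an approximate minimizer, and approximate values of $M$ provide weak membership. The point $W_0$ is an $O(d^{3/2})$-center, and it remains one after rounding to a fixed grid with $\Os(1)$ bits.

Each iteration thus needs $\Os(1)$ evaluations of $M$, which involve only stored examples. For $K=2$, each evaluation takes time $\Os(n)$ by Lemma~\ref{lem:sum}. For larger $K$, sum over the stored pairs directly. Lemmas~\ref{lem:sum} and~\ref{lem:sample} give the memory bound. \done

\section{Proof for Theorem~\ref{thm:chase}}\label{a:chase}
\emph{Pointer chasing.} Alice and Bob hold maps $f_A,f_B:[m]\to[m]$. Let $j_0=1$ and $j_l=f_l(j_{l-1})$, where $f_l$ is $f_A$ for odd $l$ and $f_B$ for even $l$. Any randomized protocol with $r-1$ messages, started by Alice, that finds the parity of $j_r$ with probability $2/3$ communicates $\Omega(m/r)$ bits~\cite[Cor.~1.3]{myz}.

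Set $r=2p+2$ and $\xi=1/(6(r+1))$. By Hoeffding's inequality, there are $v_1,\dots,v_m\in\{\pm1\}^{d_0}$ with $d_0=O(r^2\log m)$ and $|v_j^\top v_{j'}|\le\xi d_0$ for $j\ne j'$. For $u=(u_0,\dots,u_r)\in(\R^{d_0})^{r+1}$, put $a_l(j)=u_l^\top v_j/d_0$. Consider the affine forms
\begin{align*}
&a_0(1)-1+\xi,\\
&a_l(f_l(j))-(1+3\xi)\,a_{l-1}(j)+4\xi&&(l\in[r],\ j\in[m]),\\
&2\xi-a_r(j)&&(j\text{ even}).
\end{align*}
With each form $g$, include also $3-g$. There are $k=\Theta(mr)$ forms, and each is known to one of the players.

If $j_r$ is odd, every form takes a value in $[\xi,3]$ at $u^\circ=(v_{j_0},\dots,v_{j_r})$. Conversely, say that $u$ \emph{passes} if every form exceeds $-\xi$ at $u$. In that case the numbers $b_l=1-a_l(j_l)$ satisfy $b_0<2\xi$ and $b_l<(1+3\xi)b_{l-1}+2\xi$. Thus $b_r<\frac23(e^{1/2}-1)<\frac12$. Then $2\xi-a_r(j_r)<-\xi$, so $j_r$ is odd.

It suffices to turn the forms into examples so that, when $j_r$ is odd, every $\epsilon$-optimal predictor yields a vector that passes. The players then simulate the algorithm, share its output and test their own forms. This takes $2p+1$ messages and $O(p\mathsf M)$ bits. We take $m=\Theta(n^\gamma/r^2)$ with $k\le c_0\xi n^\gamma$, for a small constant $c_0$. The result is $\mathsf M=\Omega(m/r^2)=\Omega(n^\gamma/p^4)$.

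Below we identify a form with its coefficient vector $(g^0,g^1)$, and write $g(w_0,u)=g^0w_0+(g^1)^\top u$. Note that $g^0=O(1)$.

\emph{Anchors.} We identify score vectors that differ by a constant vector. Let $R_0$ be the cross entropy mixup risk of the $K$ examples $(e_c,\text{class }c)$, which we call anchors. It is coercive by Lemma~\ref{lem:curv}(a), strictly convex because of the diagonal pairs, and invariant under simultaneous permutation of classes and coordinates. Its unique minimizer is therefore $a_\star I$ for some $a_\star$. The derivative of $R_0(aI)$ at $a=0$ is $1/K-\E\|y\|_2^2<0$, where $y$ is the mixed label. Hence $a_\star>0$.

Suppose that a balanced dataset consists of anchors padded with zero coordinates, except for $k$ examples whose first $K$ coordinates are $O(S)$, with $S\ge1$. Write $W=(W^0,W^1)$, where $W^0$ acts on those coordinates. Then
\begin{equation}\label{eq:anchor}
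R(W)\ge(1-Kk/n)^2R_0(W^0),\qquad R(a_\star I,0)\le R_0(a_\star I)+O(kS/n).
\end{equation}
So for every $\epsilon$-optimal $W$, the block $W^0$ is arbitrarily close to $a_\star I$ once $kS/n$ and $\epsilon$ are small enough.

\emph{Part (a).} Let $S=\lceil n^{1/(2+\alpha)}/\xi\rceil$, so that $kS/n\le2c_0$. For each form include the example $S(g^0e_1,g^1)$, with class $1$. Fill the dataset with anchors. Let $j_r$ be odd and let $W$ be $\epsilon$-optimal. By \eqref{eq:anchor}, the anchor scores are $O(1)$, and $\omega_c:=W^0_{11}-W^0_{c1}\ge a_\star/2$ for $c\ne1$.

Split the loss as $\ell(s;y)=\varphi(s)+(s_1-y^\top s)$, where $\varphi(s):=\log\sum_ce^{s_c-s_1}\ge0$. The average of the second part is linear in the scores, and examples of the same class have the same coefficients. The vectors $g^1$ sum to zero, so this average does not depend on $W^1$. Hence $R(W)$ is a function of $W^0$ plus
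\[
P(W):=\frac1{n^2}\sum_{(i,j)\text{ not both anchors}}\E\,\varphi(\eta z_i+(1-\eta)z_j).
\]
Define $W'$ by keeping $W^0$ and giving $W^1$ the rows $0,-\omega_2u^\circ,\dots,-\omega_Ku^\circ$. Under $W'$, every form example has $s_1-s_c=S\omega_cg(1,u^\circ)\ge S\xi a_\star/2$ for all $c\ne1$. Therefore
\[
P(W')\lesssim\frac kn\,\E\,e^{-\eta S\xi a_\star/2}\lesssim\frac kn(S\xi)^{-\alpha}\le c_0\frac{S\xi}n,
\]
where we used $k\le c_0n^\gamma\le c_0(S\xi)^{1+\alpha}$.

Let $u$ be the first row of $W^1$ minus the second, divided by $\omega_2$. If $u$ does not pass, some form example has $s_2-s_1\ge S\xi a_\star/2$ under $W$. Since $\varphi(s)\ge s_2-s_1$, its pairs with the anchors give $P(W)\gtrsim S\xi/n$. For small $c_0$, this contradicts $P(W)\le P(W')+\epsilon$. So $u$ passes.

\emph{Part (b).} Put $h=1-\gamma_{\rm sm}$ and $\phi_0(s)=\phi_0(0)-s+\chi(s)$. The function $\chi$ is convex and nonnegative, vanishes for $s\le h$, and satisfies $\chi(h+v)\gtrsim v^2$ for $v\in[0,1]$. For each form include the example $(1,0)-g/3$ twice, once with each label. Add $(n^{-2},0)$ with label $+1$ and $(-n^{-2},0)$ with label $-1$. Pad with zero vectors, half of each label. Then
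\[
R(w)=\phi_0(0)-\kappa w_0+P(w),\qquad \kappa:=4\,\E[\eta^2]\,n^{-3},
\]
where $P\ge0$ is the mixup loss built from $\chi$.

Let $j_r$ be odd. At $h(1+\xi/3)(1,u^\circ)$, all scores lie in $[-h,h]$, so $P=0$. Every $\epsilon$-optimal $w=(w_0,u)$ therefore has $w_0\ge h$ and $R(w)<\phi_0(0)$. Suppose that some form has $g(w)\le-\xi w_0$. Pairing its positive example with itself gives
\[
P(w)\ge n^{-2}\chi\big((1+\xi/3)w_0\big)\ge n^{-2}\frac{w_0}h\chi(h+h\xi/3)\gtrsim\xi^2w_0n^{-2}.
\]
Since $\xi^2\gtrsim n^{-1/5}$, this exceeds $\kappa w_0$, a contradiction. So $u/w_0$ passes.

\emph{Part (c).} Use the vectors $g$ and $(1,0)$ as examples of the first class, and balance the classes with zero vectors. If $j_r$ is odd, scaling $(1,u^\circ)$ drives the loss of all nonzero examples to zero. Under an $\epsilon$-optimal predictor, each of them thus has loss at most $n\epsilon$, and hence a positive margin against the second class. The margin functional $(w_0,u)$ satisfies $w_0>0$ and $g(w_0,u)>0$ for every form. So $u/w_0$ passes. \done

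\section{Proof for Theorem~\ref{thm:tie}}
Deciding whether two sets $\mathcal A,\mathcal B\subseteq[m]$ intersect requires $\Omega(m)$ bits of randomized communication, for any number of rounds~\cite{raz}. We may let the players announce $|\mathcal A|$ and $|\mathcal B|$.

Let $J=\lceil\log^2n\rceil$, and let $\sigma=\Theta(n^{1/(K-1)})$ be a multiple of $J$. Let $v_1,\dots,v_m\in\R^K$ be all vectors whose coordinates are multiples of $J$ and increase strictly from $0$ to $\sigma$. Then $m=\Theta((\sigma/J)^{K-2})$.

Let $v\ne v'$ be obtained by permuting the coordinates of two of these vectors. Then $|v|=|v'|=\sigma$ and $|v-v'|\ge J$. The triangle inequality, used in two ways, gives
\begin{equation}\label{eq:far}
|\eta v-(1-\eta)v'|\ge\max\big\{|2\eta-1|\sigma,\ J/2-|2\eta-1|\sigma\big\}\ge J/4 .
\end{equation}

\emph{The dataset.} Put $\tau=n^{-4}$. We list examples in $\R^K\times\R^K$, all of class $1$.
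\begin{itemize}
\item Alice has $(v_j+s,\ (-1)^{\|s\|_1}\tau e_1)$ for each $j\in\mathcal A$ and each $s\in\{0\}\times\{0,1\}^{K-1}$.
\item Bob has $(-v_j,0)$ for each $j\in\mathcal B$.
\item The example $(0,e_1)$ is public.
\end{itemize}
Replace each example by its $K!$ images under simultaneous permutation of the two blocks and the label. Fill the dataset with public anchors, as in Appendix~\ref{a:chase}.

The risk is convex and invariant under these permutations. Averaging the output over them gives an $\epsilon$-optimal predictor of the form $(aI,a'I)$. Since $m\sigma/n\to0$, \eqref{eq:anchor} gives $a=a_\star+o(1)$. Lemma~\ref{lem:curv}(a) and the example $(0,e_1)$ give $|a'|\le Bn$. The risk is $O(1)$-smooth in $a'$, so
\[
|\partial R/\partial a'|\lesssim\sqrt\epsilon=n^{-7}.
\]
Let $X$ be the part of this derivative that comes from pairs of one example of Alice and one of Bob. Every other pair is known to one of the players. With $O(\log n)$ further bits, they therefore learn $X$ within $O(n^{-7})$.

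\emph{The cross term.} The label terms in $X$ cancel in the alternating sum over $s$. Deleting the perturbation $\pm\tau a'$ from the scores changes $X$ by $O(\tau^2n)=O(n^{-7})$. The remaining alternating sum is a mixed finite difference of one partial derivative of $\psi$ in the other $K-1$ coordinates. With $p=\nabla\psi$,
\[
\partial_1\cdots\partial_K\psi=(-1)^{K-1}(K-1)!\prod_cp_c .
\]
Consequently,
\[
X=\frac{2\tau(K-1)!\,a^{K-1}}{n^2}\sum_{v,v'}\int\E\Big[\eta^K\prod_cp_c\big(a\eta(v+s)-a(1-\eta)v'\big)\Big]ds+O(n^{-7}).
\]
Here $v$ and $v'$ range over the permuted vectors of Alice and Bob, and $s$ ranges over the correspondingly permuted cube $\{0\}\times[0,1]^{K-1}$.

All terms are nonnegative, and $\prod_cp_c(b)\le e^{-|b|}$. By \eqref{eq:far}, a term with $v\ne v'$ is at most $e^{-\Omega(\log^2n)}$. A term with $v=v'$ is $\gtrsim1/\sigma$, because the argument has bounded range when $|\eta-\frac12|\le1/\sigma$. Such a term occurs exactly when $\mathcal A\cap\mathcal B\ne\emptyset$.

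Since $\sigma\lesssim\sqrt n$, we get $X\gtrsim n^{-13/2}$ if the sets intersect, and $|X|\lesssim n^{-7}$ otherwise. The players decide disjointness with $O(p\mathsf M+\log n)$ bits, so $p\mathsf M=\Omega(m)$. \done

\section{Proof for Theorem~\ref{thm:input}}
Let $q(x_0,a,b)=x_0+a^\top b$ on $\R\times\R^3\times\R^3$. Take $n=4m$ and $\mathcal A,\mathcal B\subseteq[m]$. For $j\in\mathcal A$, Alice has the positive example $(1,\ n^3(j^2-\frac12,-2j,1),\ 0)$. For $j'\in\mathcal B$, Bob has the positive example $(1,\ 0,\ (1,j',j'^2))$. Each player pads to $m$ positive examples with $(1,0,0)$. Add $2m$ negative examples $(-1,0,0)$.

On a mixture of $j\in\mathcal A$ and $j'\in\mathcal B$,
\[
q=1+\eta(1-\eta)n^3\big((j-j')^2-\tfrac12\big).
\]
On every other mixture, $q$ equals the mixed label.

Suppose that the sets are disjoint. The loss of the pairs of the first kind is nonincreasing in $w$. The remaining part of the risk is convex and $O(1)$-smooth, and its derivative at zero is at most $\phi_0'(0)/4<0$. Hence $R'\le-c_1$ on $(-\infty,2c_1]$ for a constant $c_1>0$. For $\epsilon<c_1^2$, every $\epsilon$-optimal $w$ is at least $c_1$.

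Suppose instead that the sets intersect. For $w\ge c_1$, Jensen's inequality applied to a pair with $j=j'$ gives $R(w)\gtrsim n$, which exceeds $R(0)+\epsilon$. So every $\epsilon$-optimal $w$ is less than $c_1$. The output decides disjointness, and therefore $p\mathsf M=\Omega(n)$. \done

\end{document}
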